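# Where to Split a Logic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting computes stable models in two stages: a bottom part of the program is solved, and its solution simplifies the remaining top part. Ben-Eliyahu-Zohary proved that, for a Head-Cycle-Free program and a generalized splitting set, these two stages produce only stable models. They may miss some.

We prove a decomposition theorem that yields all the stable models of every finite propositional disjunctive program, at every set of atoms, without new atoms. The bottom may take over rules that cross the split, and the top may need extra rules, exponentially many in the worst case. No extra rules are needed at *free* splitting sets. These are recognizable in polynomial time and properly include the unions of strongly connected components allowed by the module theorem. In particular, such components can break into smaller *cells*, computable in linear time. Among the conditions that guarantee an exact split without extra rules and survive the erasure of rules and literals, being a union of cells is the weakest.

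## 1 Introduction

Answer Set Programming describes the solutions of a problem as the stable models of a logic program. Finding these models is expensive, so it pays to cut a program into parts that can be solved in turn. Lifschitz and Turner [19] showed how to do this at a *splitting set* $S$. One solves the rules over $S$, called the *bottom*, substitutes the result into the other rules, and solves what is left, called the *top*.

Many programs have no useful splitting set. Ben-Eliyahu-Zohary [3] introduced the more liberal *g-splitting sets*, and proved that for Head-Cycle-Free (HCF) programs the same steps produce only stable models. They need not produce all of them. Two other approaches do give all stable models. The module theorem [15] and symmetric splitting [10] require $S$ to be a union of strongly connected components (SCCs) of the positive dependency graph. Ji et al. [16] allow any $S$, but add new atoms.

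We consider three questions about finite propositional programs. The first is whether a program can be split at an arbitrary set with no stable model lost and no atom added. It can (Theorem 5.6). The bottom chooses which crossing rules to take over, and the top receives some merged rules, whose number may be exponential. The theorem of [3] is a special case, and neither of its two hypotheses is needed.

The second question is where the merged rules can be avoided. We show that they are unnecessary at *free* splitting sets, which can be recognized in cubic time and may cut through positive cycles, even in nondisjunctive programs. Every union of *cells* is free. Cells refine the SCCs and are computable in linear time. An arbitrarily large SCC may consist of cells of size two.

The third question is how much further one can go. Each of our two conditions is the weakest possible among those with a natural closure property that the classical conditions share (Theorem 6.1). Without such a restriction, deciding whether the merged rules can be avoided is coNP-hard.

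We also show that repeated use of the construction of [3], at sets chosen according to the model, reaches every stable model (Theorem 5.7).

## 2 Preliminaries

### 2.1 Disjunctive Logic Programs and Stable Models

Fix a finite set $At$ of atoms. A *rule* $r$ has the form
$$H(r)\leftarrow B^+(r),\ \mathit{not}\ B^-(r),$$
where the head $H(r)$, the positive body $B^+(r)$ and the negative body $B^-(r)$ are possibly empty sets of atoms. The head is read as a disjunction. A *program* $P$ is a finite set of rules. Its size $N$ counts atoms, rules and occurrences of atoms.

A set $M\subseteq At$ *satisfies the body* of $r$ if $B^+(r)\subseteq M$ and $B^-(r)\cap M=\emptyset$. If in addition $H(r)\cap M=\emptyset$, then $M$ *violates* $r$. It *satisfies* $r$ if it does not violate it. Every set violates the empty rule. A *model* of $P$ satisfies all its rules. A set $M$ is a *stable model* [14] if it is a minimal model of the reduct
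$$\{H(r)\leftarrow B^+(r): r\in P,\ B^-(r)\cap M=\emptyset\}.$$

**Definition 2.1.** Let $U\subseteq M$. A rule $r$ *supports $U$ in $M$* if $M$ satisfies the body of $r$, $H(r)\cap M\subseteq U$, and $B^+(r)\cap U=\emptyset$. A set is *supported* if some rule of the program supports it.

Thus $r$ supports $\emptyset$ in $M$ exactly when $M$ violates $r$. If $M$ satisfies $r$ and $r$ supports $U$, then $r$ has a head atom in $U$. If $r$ supports $Z$ and $Z\subseteq U\subseteq M$, then $r$ supports $U$ unless $B^+(r)$ meets $U-Z$.

We use three operations on rules:

- The *restriction* $r|_S$ erases all atoms outside $S$.
- The *merge* of several rules unites their heads, their positive bodies and their negative bodies.
- *Shifting* a head atom moves it to the negative body.

Throughout, $S$ is a set of atoms and $T=At-S$.

**Lemma 2.2.** *Let $U\subseteq M\subseteq At$.*

*(a) $M$ is a stable model if and only if its supported subsets are exactly the nonempty ones.*

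*(b) $r$ supports $U$ in $M$ if and only if $r|_S$ supports $U\cap S$ in $M\cap S$ and $r|_T$ supports $U\cap T$ in $M\cap T$.*

*(c) A merge supports $U$ in $M$ if and only if each of the merged rules does.*

*(d) The rule obtained from $r$ by shifting $D\subseteq H(r)$ supports $U$ in $M$ if and only if $r$ does and $D\cap M=\emptyset$. In particular, the two rules are violated by the same sets.*

*Proof:* A rule supports $U$ exactly when it contributes to the reduct a rule violated by $M-U$. This gives (a), which is the characterization by unfounded sets in [18]. The other parts follow because Definition 2.1 imposes a separate condition on each occurrence of an atom. ∎

### 2.2 Programs and graphs

The *positive dependency graph* of $P$ has an arc from $b$ to $a$ whenever $b\in B^+(r)$ and $a\in H(r)$ for some rule $r$. The SCCs of a program are those of this graph. A program is HCF [2] if no SCC contains two head atoms of one rule.

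The *rule graph* $G$ also records which rule is used. Its nodes are the atoms and the rules. Its arcs are $b\to r$ for $b\in B^+(r)$ and $r\to a$ for $a\in H(r)$. A *circuit* is a directed cycle of $G$ with no repeated node, so it uses each rule at most once.

**Example 2.3 (Running Example).** Let $P$ consist of
$$1.\ a\mid c\leftarrow b,d\qquad 2.\ b\leftarrow a\qquad 3.\ d\leftarrow c\qquad 4.\ a\mid b\leftarrow\qquad 5.\ c\mid d\leftarrow$$
Its stable models are $\{a,b,d\}$ and $\{b,c,d\}$. All four atoms form one SCC. There are only two circuits, one through $a,b$ and one through $c,d$. A closed walk that visits both pairs must use Rule 1 twice.

### 2.3 Splitting Sets

A rule is *crossing* if it has a head atom in $S$ and some atom in $T$. The set $S$ is a *splitting set* [19] if no rule is crossing. It is a *g-splitting set* [3] if every rule with a head atom in $S$ has all its body atoms in $S$. Every splitting set is a g-splitting set, and every g-splitting set is a union of SCCs.

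Let $P_S$ be the set of rules whose atoms all lie in $S$. For $X\subseteq S$, making $X$ true and $S-X$ false simplifies $P$ to
$$\mathrm{Reduce}(P,X,S-X)=\{\,r|_T : r\in P,\ X\text{ violates }r|_S\,\}.$$

**Theorem 2.4 ([3]).** *Suppose that $P$ is HCF and $S$ is a g-splitting set. If $X$ is a stable model of $P_S$ and $Y$ is a stable model of $\mathrm{Reduce}(P,X,S-X)$, then $X\cup Y$ is a stable model of $P$.*

The converse fails already for $\{a\mid b\leftarrow\}$ and $S=\{a\}$, where the stable model $\{a\}$ is missed.

## 3 Between Circuits and Stable Models

In this section we show that stability can be checked separately on pieces that may be smaller than SCCs.

**Definition 3.1 (Cell).** The *cells* of $P$ are the classes of the smallest equivalence relation on $At$ that relates any two atoms lying on a common circuit.

Each cell lies inside an SCC. The cells of the running example are $\{a,b\}$ and $\{c,d\}$. More generally, take the rules $b_i\leftarrow a_i$ and $a_i\mid b_i\leftarrow$ for $i\le n$, together with $a_1\mid\dots\mid a_n\leftarrow b_1,\dots,b_n$. This program has one SCC of size $2n$, and $n$ cells of size two.

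Given a cell $K$, call an arc of $G$ a *$K$-arc* if the atom at one of its ends belongs to $K$. In a circuit, either all arcs are $K$-arcs or none is.

**Lemma 3.2.** *Any atom of a cell $K$ can be reached from any other by a directed walk of $K$-arcs. In a closed directed walk of $G$, equally many $K$-arcs enter and leave each node, counted with multiplicity. The same holds for the remaining arcs.*

*Proof:* For the first claim, follow a chain of circuits joining the two atoms. For the others, decompose the closed walk into circuits. ∎

**Definition 3.3 (Layering).** Let $M$ be a model of $P$. A rule is *active* if $M$ satisfies its body. A *layering* of $M$ is an ordered partition $L_1,\dots,L_t$ of $M$ such that every active rule with $H(r)\cap M\subseteq L_i$ has $B^+(r)\subseteq L_1\cup\dots\cup L_i$.

Nothing is required of a rule whose true head atoms lie in different layers.

**Lemma 3.4.** *In any layering of a model $M$, every minimal nonempty unsupported subset $U$ of $M$ lies inside one layer.*

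*Proof:* Let $L_i$ be the first layer that meets $U$. A rule supporting $U\cap L_i$ would have its positive body in $L_1\cup\dots\cup L_i$ and outside $U\cap L_i$. It would therefore support $U$. So $U\cap L_i$ is unsupported, and it equals $U$ by minimality. ∎

**Lemma 3.5.** *For every model $M$, the nonempty sets $K\cap M$, where $K$ is a cell, can be ordered to form a layering.*

*Proof:* For distinct cells, draw an arrow $K\to K'$ if some active rule has $B^+(r)\cap K\ne\emptyset$ and $H(r)\cap M\subseteq K'$. It suffices to show that the arrows form no cycle, since a topological order is then a layering.

Suppose that $K_1\to\dots\to K_p\to K_1$ is a cycle of distinct cells, with $p\ge2$. Let $r_i$ witness the arrow leaving $K_i$. The sets $H(r_i)\cap M$ are nonempty and lie in different cells, so the rules $r_i$ are distinct.

By Lemma 3.2, $G$ has a closed walk that goes from $r_p$ to $r_1$ by $K_1$-arcs, from $r_1$ to $r_2$ by $K_2$-arcs, and so on. Its $K_1$-arcs form a walk from $r_p$ to $r_1\ne r_p$. Hence one more of them enters $r_1$ than leaves it, contrary to Lemma 3.2. ∎

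**Corollary 3.6.** *Every minimal nonempty unsupported subset of a model lies inside one cell.*

## 4 Computing cells and layers

Cells can be found without listing circuits. Keep the arcs of $G$ whose ends lie in the same strongly connected component of $G$. These are exactly the arcs that lie on circuits. Forgetting their directions gives a multigraph $G'$, in which two opposite arcs form a cycle of length two. The *blocks* of $G'$ are its biconnected components: two distinct edges belong to the same block exactly when they lie on a common cycle.

**Lemma 4.1.** *The cells are the classes of the smallest equivalence relation on $At$ that relates any two atoms of one block of $G'$.*

*Proof:* Every circuit lies in one block, so it remains to show that the atoms of a block lie in one cell. Fix a cell $K$ and a cycle $Z$ of $G'$. We show that either all edges of $Z$ are $K$-arcs or none is.

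Walk around $Z$. Whenever an arc $e$ is traversed backwards, replace it by a directed path that forms a circuit with $e$. The result is a closed directed walk, which decomposes into circuits. Thus $Z$ is a sum of circuits modulo 2.

The set of $K$-arcs of $Z$ is the sum of those circuits that consist of $K$-arcs. It therefore has even degree at every node. A set of edges of the cycle $Z$ with this property is empty or is all of $Z$. ∎

Strongly connected components and blocks are computable in linear time [20]. So are the connected components of the graph that joins each atom to its blocks. We obtain the following.

**Proposition 4.2.** *All cells, and hence a smallest nonempty union of cells, can be computed in time $O(N)$.*

Once a model is known, the pieces can be smaller still. The next procedure adapts Allamigeon's algorithm for terminal components of directed hypergraphs [1], by merging in nonterminal components as well. Here $\alpha$ is the inverse Ackermann function.

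**Proposition 4.3.** *Given a model $M$, one can compute in time $O(N\alpha(N))$ a layering whose partition refines that of every layering of $M$.*

*Proof:* For an active rule write $h(r)=H(r)\cap M$. Each atom of $M$ is new, open or closed, and initially all are new. The open atoms are kept in a stack of groups. Each group has a list of rules and a list of atoms.

To *open* an atom $a$, push the group $\{a\}$ with empty lists. Then consider each active rule $r$ for which $a$ is the last atom of $h(r)$ to be opened. Append $r$ to the list of the group containing the first-opened atom of $h(r)$, unless that atom is closed.

Until all atoms are closed, perform the first applicable step below, where $D$ is the top group.

1. If the stack is empty, open a new atom.
2. Remove a rule $r$ from the list of $D$. If $h(r)\subseteq D$, append $B^+(r)$ to the atom list of $D$.
3. Remove an atom $b$ from the list of $D$. If $b$ is new, open it. If it was already open, unite its group with all groups above it, concatenating their lists.
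4. Pop $D$, close its atoms, and output it as the next layer.

*The output is a layering.* Let $r$ be active, with $h(r)$ inside one output layer, and let $a$ be the first-opened atom of $h(r)$. The atoms of $h(r)$ close together, so $r$ is appended to the list of the group of $a$. It is removed while that group is on top. At that time all atoms of $h(r)$ are open, and none was opened before $a$, so all belong to the top group. Hence each $b\in B^+(r)$ is listed. After $b$ is processed, it is closed or lies in or above the group of $a$. It therefore closes no later than $a$.

*The output refines every layering.* Let $\lambda(a)$ be the index of the layer of $a$ in an arbitrary layering. The following invariant holds: $\lambda$ is constant on each group, it does not increase up the stack, and $\lambda(b)\le\lambda(D')$ for each atom $b$ listed by a group $D'$. Step 2 preserves this by Definition 3.3. In Step 3 we have $\lambda(b)\le\lambda(D)$. This permits pushing a new $b$, and for an open $b$ it forces all the united groups to have the same value. Steps 1 and 4 clearly preserve the invariant. So $\lambda$ is constant on each output layer.

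Each rule and each body occurrence is listed at most once. With one counter per rule, the procedure uses $O(N)$ list operations and union–find operations. ∎

**Example 4.4.** With indices modulo $n\ge3$, take the rules
$$a_i\leftarrow b_i,\qquad b_i\leftarrow a_i,\qquad a_i\mid b_i\leftarrow,\qquad a_i\mid a_{i+1}\leftarrow b_{i+2}.$$
Let $M$ contain all $2n$ atoms. All rules are active and there is only one cell. Nevertheless, the pairs $\{a_i,b_i\}$ form a layering in any order. By Lemma 3.4, the stability of $M$ is confirmed by inspecting $3n$ subsets.

## 5 Removing the splitting set condition

Even a set that cuts through a cell may be harmless. Trouble requires two rules that can pass support across the cut in opposite directions at the same time.

**Definition 5.1 (Free Splitting Set).** A *tie* for $S$ in a cell $K$ consists of rules $r,r'\in P$, a set $M$ satisfying both, and a set $U\subseteq M\cap K$, such that in $M$:

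- $r$ supports $U\cap S$;
- $r'$ supports $U\cap T$;
- neither rule supports $U$.

A cell that has a tie is *tied*. The set $S$ is a *free splitting set* if no cell is tied.

In a tie, $r$ has a head atom in $U\cap S$ and a positive body atom in $U\cap T$, and $r'$ has the opposite. Thus every union of cells is free, and so is every g-splitting set.

**Example 5.2.** In the nondisjunctive program $\{e\leftarrow g,x;\ \ f\leftarrow e,g;\ \ g\leftarrow f\}$, the set $S=\{e\}$ cuts the cell $\{e,f,g\}$. In a tie, $r$ would be the first rule and $r'$ the second. The first requires $g\in U$, while the second requires $g\notin U$. So $S$ is free.

**Proposition 5.3.** *Given $P$ and $S$, the tied cells can be found in time $O(N^3)$.*

*Proof:* Given a tie, choose $a\in H(r)\cap M$ and $a'\in H(r')\cap M$. Then $K$ is the cell of $a$. Put
$$M_0=\{a,a'\}\cup B^+(r)\cup B^+(r'),$$
$$U_0=(M_0\cap K)-(B^+(r)\cap S)-(B^+(r')\cap T).$$
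We have $M_0\subseteq M$ and $U\cap M_0\subseteq U_0$. Hence $M_0$ satisfies both rules and both bodies. In $M_0$, the rule $r$ supports $U_0\cap S$ and the rule $r'$ supports $U_0\cap T$. Both positive bodies meet $U\cap M_0$, so neither rule supports $U_0$.

Thus $M_0,U_0$ also give a tie. It suffices to test the $O(N^2)$ choices of $(r,a,r',a')$, each in time $O(N)$. ∎

We now define the two parts of the program. Say that $Y\subseteq T$ *releases* a rule $r$ if $Y$ violates $r|_T$. This simply fixes the truth values of the atoms of $r$ in $T$, leaving the rule to be satisfied inside $S$. Let $R_Y$ be the set of crossing rules released by $Y$.

A rule *straddles* a cell $K$ if its head meets $K$, and $H(r)\cup B^+(r)$ meets both $K\cap S$ and $K\cap T$. Let $\Sigma_K$ be the set of these rules, and let $c_K=|\Sigma_K|$.

**Definition 5.4 (Bottom and Top).** For a set $R$ of crossing rules, put
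$$\mathrm{bot}(R)=P_S\cup\{r|_S:r\in R\}.$$
Let $X\subseteq S$. A set $J\subseteq\Sigma_K$ is a *cover* of $K$ if every $W\subseteq X\cap K$, including $\emptyset$, is supported in $X$ by $r|_S$ for some
$$r\in J\cup P_S\cup(R-\Sigma_K).$$
The program $\mathrm{top}(X,R)$ contains the following rules.

1. For each $r\in P$ such that $X$ violates $r|_S$, it contains a rule $r^\circ$. This is $r|_T$ with its head atoms in $K$ shifted, for every tied cell $K$ that $r$ straddles.
2. For each tied cell $K$ and each inclusion-minimal cover $J$ of $K$, it contains a rule $m_{K,J}$. This is the merge of $\{r|_T:r\in J\}$ with its head atoms outside $K$ shifted.

The bottom uses only atoms of $S$, and the top only atoms of $T$.

**Lemma 5.5.** *Let $X\subseteq S$, $Y\subseteq T$ and $M=X\cup Y$.*

*(a) $Y$ is a stable model of $\mathrm{Reduce}(P,X,S-X)$ if and only if $M$ is a model of $P$ and all nonempty subsets of $Y$ are supported in $M$.*

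*(b) Let $M$ be a model of $P$. If $X$ is a stable model of $\mathrm{bot}(R)$ for some $R\subseteq R_Y$, then all nonempty subsets of $X$ are supported in $M$. Conversely, if they all are, then $X$ is a stable model of $\mathrm{bot}(R_Y)$.*

*Proof:* (a) By Lemma 2.2(b), a set $V\subseteq Y$, empty or not, is supported by $P$ in $M$ exactly when it is supported by the reduced program in $Y$. Apply Lemma 2.2(a).

(b) The set $Y$ releases every rule of $P_S\cup R_Y$. So for such a rule and $W\subseteq X$, the rule $r$ supports $W$ in $M$ exactly when $r|_S$ supports $W$ in $X$. This gives the first claim. It also shows that $X$ is a model of $\mathrm{bot}(R_Y)$. For the converse, note that
$$\text{every active rule with }H(r)\cap M\subseteq S\text{ belongs to }P_S\cup R_Y,\tag{1}$$
since it has a head atom in $S$ and is released by $Y$. In particular, this applies to every rule that supports a subset of $X$. ∎

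**Theorem 5.6 (program decomposition).** *Let $P$ be any program and $S$ any set of atoms.*

1. *A set $M$ is a stable model of $P$ if and only if $M=X\cup Y$ where, for some set $R$ of crossing rules, $X$ is a stable model of $\mathrm{bot}(R)$, $Y$ is a stable model of $\mathrm{top}(X,R)$, and $Y$ releases every rule of $R$. For a stable model one may always take $R=R_Y$.*
2. *If $S$ is free, then $\mathrm{top}(X,R)=\mathrm{Reduce}(P,X,S-X)$. In general, the number of rules in the top is at most*
$$|P|+\sum_{K\text{ tied}}\binom{c_K}{\lfloor c_K/2\rfloor}.$$
3. *Whether or not $S$ is free, if $X$ is a stable model of $P_S$ and $Y$ is a stable model of $\mathrm{Reduce}(P,X,S-X)$, then $X\cup Y$ is a stable model of $P$.*

*Proof:* The first two steps prove item 1, and the third proves the other items.

**Step 1: every such union is stable.** Let $X,Y,R$ be as in item 1 and put $M=X\cup Y$. If $M$ violated a rule $r$, then $r^\circ$ would belong to the top and $Y$ would violate it. So $M$ is a model.

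Suppose that $M$ is not stable, and let $U$ be a minimal nonempty unsupported subset of $M$. By Corollary 3.6, $U$ lies in a cell $K$. Put $W=U\cap S$ and $V=U\cap T$. Lemma 5.5(b) gives $V\ne\emptyset$. Hence some rule $q$ of the top supports $V$ in $Y$. Since $Y$ satisfies $q$, this rule has a head atom in $V\subseteq K$.

*Case $q=r^\circ$.* By Lemma 2.2(b,d), $r$ supports $V$ in $M$. It does not support $U$, so $B^+(r)$ meets $W$. Thus $r$ straddles $K$, and $W$ is a nonempty proper subset of $U$. By minimality some rule supports $W$, and together with $r$ it gives a tie in $K$. But then all head atoms of $r$ in $K\cap T$ were shifted, so $q$ has no head atom in $K$. This is a contradiction.

*Case $q=m_{K',J}$.* The head of $q$ lies in $K'$, so $K'=K$. Since $J$ is a cover, $r|_S$ supports $W$ in $X$ for some $r\in J\cup P_S\cup(R-\Sigma_K)$. We claim that $r|_T$ supports $V$ in $Y$.

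If $r\in J$, this follows from Lemma 2.2(c,d). Otherwise $r|_S$ belongs to the bottom, so $X$ satisfies it, and $r$ has a head atom in $W\subseteq K\cap S$. As $r$ does not straddle $K$, its positive body misses $V$. Since $Y$ releases $r$, the claim follows again.

By Lemma 2.2(b), $r$ supports $U$ in $M$, a contradiction.

**Step 2: every stable model is such a union.** Let $M$ be stable, and put $X=M\cap S$, $Y=M\cap T$ and $R=R_Y$. By Lemma 5.5(b), $X$ is a stable model of $\mathrm{bot}(R)$.

We first check that $Y$ is a model of the top. If $Y$ violated $r^\circ$, then $M$ would violate $r$. For a rule $m_{K,J}$, apply the definition of a cover to $W=\emptyset$. It gives a rule $r$ such that $X$ violates $r|_S$. Since $X$ is a model of the bottom, $r\in J$. Since $M$ satisfies $r$, the set $Y$ satisfies $r|_T$, and hence satisfies $m_{K,J}$.

Now let $V\subseteq Y$ be nonempty. We must find a rule of the top that supports it. Order the cells as in Lemma 3.5, let $K$ be the first one that meets $V$, and put $V'=V\cap K$. For each $W\subseteq X\cap K$, choose a rule $r_W\in P$ that supports $V'\cup W$ in $M$. Its positive body misses $V'$ and lies in $K$ and earlier cells, so it misses $V$. Consequently,
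$$r_W|_T\text{ supports }V\text{ in }Y,\qquad r_W|_S\text{ supports }W\text{ in }X,\qquad H(r_W)\cap M\subseteq K.\tag{2}$$

*Case 1: $K$ is not tied.* Take $r=r_\emptyset$. Then $X$ violates $r|_S$, so $r^\circ$ belongs to the top. The atoms shifted in $r^\circ$ lie outside $K$, and are false by (2). Hence $r^\circ$ supports $V$.

*Case 2: $K$ is tied, and some $r=r_W\notin\Sigma_K$ has a head atom in $V'$.* Then $r$ has no head atom in $K\cap S$, so by (2) it has none in $X$. Thus $X$ violates $r|_S$. Again no atom of $K$ is shifted in $r^\circ$, and $r^\circ$ supports $V$.

*Case 3: neither case applies.* Then $K$ is tied, and each $r_W\notin\Sigma_K$ has all its true head atoms in $W$. By (1), each such rule belongs to $P_S\cup(R-\Sigma_K)$. By (2), the rules $r_W$ that belong to $\Sigma_K$ therefore form a cover. Choose a minimal cover $J$ among them. By (2) and Lemma 2.2(c,d), $m_{K,J}$ supports $V$.

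Thus $Y$ is a stable model of the top.

**Step 3: items 2 and 3.** If $S$ is free, nothing is shifted or merged, so the top is the reduced program. In general, the minimal covers of $K$ form an antichain of subsets of $\Sigma_K$. By Sperner's theorem, such an antichain has at most $\binom{c_K}{\lfloor c_K/2\rfloor}$ members.

In item 3, Lemma 5.5(a) shows that $M=X\cup Y$ is a model in which all nonempty subsets of $Y$ are supported. If $U\subseteq M$ meets $S$, some rule of $P_S$ supports $U\cap S$ in $X$. It has no atom in $T$, so it supports $U$ in $M$. ∎

Item 3 is Theorem 2.4 without its hypotheses. At a splitting set there are no crossing rules, and item 1 becomes the theorem of Lifschitz and Turner. If we insist on $R=R_Y$, each stable model is obtained exactly once. In general there are exponentially many choices of $R$, and we do not claim that the covers can be found in polynomial time.

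Consider the running example with the free set $S=\{a,b\}$. Only Rule 1 is crossing.

- For $R=\emptyset$, the bottom has the stable model $\{b\}$. The top is $\{c\leftarrow d;\ d\leftarrow c;\ c\mid d\leftarrow\}$, and we obtain $\{b,c,d\}$.
- If $R$ contains Rule 1, the bottom gains $a\leftarrow b$ and has the stable model $\{a,b\}$. The top is $\{d\leftarrow c;\ c\mid d\leftarrow\}$. Its stable model $\{d\}$ releases Rule 1, and we obtain $\{a,b,d\}$.

For a tied cell, take $S=\{s_1,s_2\}$ in the program
$$\{s_1\mid s_2\leftarrow;\ \ t_1\leftarrow s_1;\ \ t_2\leftarrow s_2;\ \ s_1\leftarrow t_2;\ \ s_2\leftarrow t_1\}.$$
Let $R$ contain both crossing rules, so that $X=S$. The top consists of $\leftarrow\mathit{not}\ t_1$ and $\leftarrow\mathit{not}\ t_2$, together with the merged rules $t_1\mid t_2\leftarrow$, $t_1\leftarrow t_2$ and $t_2\leftarrow t_1$. Its stable model is $\{t_1,t_2\}$.

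A single application of item 3 can miss a stable model $M$. Repeated applications reach it: first make $At-M$ false, and then add one layer at a time.

**Theorem 5.7.** *Let $L_1,\dots,L_t$ be a layering of a model $M$ of $P$. Put $P_0=\mathrm{Reduce}(P,\emptyset,At-M)$ and $P_i=\mathrm{Reduce}(P_{i-1},L_i,\emptyset)$. Then $M$ is stable if and only if each $L_i$ is a stable model of $(P_{i-1})_{L_i}$.*

*Proof:* Put $A=L_i\cup\dots\cup L_t$. Then $P_{i-1}=\mathrm{Reduce}(P,M-A,At-M)$. By Lemma 2.2(b), a set $U\subseteq L_i$ is supported by $P$ in $M$ exactly when it is supported by $P_{i-1}$ in $A$.

If $r$ supports $U$ in $M$, then all atoms of $r|_A$ lie in $L_i$, by Definitions 2.1 and 3.3. So $U$ is supported by $P$ in $M$ exactly when it is supported by $(P_{i-1})_{L_i}$ in $L_i$. Now apply Lemmas 2.2(a) and 3.4. ∎

Proposition 4.3 finds the finest such sequence for a given model.

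## 6 How far the condition can be relaxed

Call $S$ *exact* for $P$ if item 1 of Theorem 5.6 holds with $\mathrm{Reduce}(P,X,S-X)$ in place of the top. Free sets are exact. By Lemma 5.5, $S$ fails to be exact precisely when $P$ has a *spurious* model. This is a model $M$ that is not stable, although all nonempty subsets of $M\cap S$ and of $M\cap T$ are supported.

Call a rule *local* if its atoms all lie in one cell and on one side of $S$. Being a splitting set, being a g-splitting set, and being a union of SCCs each have both closure properties in the next theorem.

**Theorem 6.1.** *Let $\mathcal C$ be a class of pairs $(P,S)$ in each of which $S$ is exact for $P$.*

1. *If $\mathcal C$ is closed under erasing rules and erasing occurrences of atoms from rules, then $S$ is a union of cells for every $(P,S)\in\mathcal C$.*
2. *If $\mathcal C$ is closed under erasing rules and adding local rules, then $S$ is free for every $(P,S)\in\mathcal C$.*

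*Unions of cells have the closure property of item 1, and free sets have that of item 2.*

*Proof:* We begin with the last sentence. Erasure creates no circuit, so it can only refine the cells. Hence unions of cells remain unions of cells, and erasing rules creates no tie.

Adding a local rule $q$ over a cell $K$ does not change the cells. Indeed, a new circuit consists of arcs $b\to q\to a$, with $a,b\in K$, and a simple path from $a$ to $b$ in the old graph. Close this path by a walk of $K$-arcs from $b$ to $a$. By Lemma 3.2, the arcs of the path that are not $K$-arcs enter and leave every node equally often. Since the path is simple, there are no such arcs. Moreover, $q$ cannot occur in a tie, since its atoms lie on one side. So free sets remain free.

For item 1, suppose that $S$ is not a union of cells. Then some circuit, with atoms $a_1,\dots,a_p$ in order, meets both $S$ and $T$. Its rules are distinct, so erasure turns $P$ into $\{a_{i+1}\leftarrow a_i\}$, with indices modulo $p$. The only nonempty unsupported subset of the model $\{a_1,\dots,a_p\}$ is the model itself. It is therefore spurious, a contradiction.

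For item 2, suppose that $r,r',U,M$ form a tie. Add a fact for each atom of $M-U$. Arrange each of $U\cap S$ and $U\cap T$ in a cyclic order, and add $u'\leftarrow u$ whenever $u'$ follows $u$. All these rules are local. Then erase every other rule except $r$ and $r'$.

The set $M$ is a model of the result, and $U$ is unsupported. A nonempty subset of $M\cap S$ is supported by a fact if it is not contained in $U$, by a cyclic rule if it is a proper subset of $U\cap S$, and by $r$ otherwise. The same argument applies to $M\cap T$, using $r'$. So $M$ is spurious, a contradiction. ∎

Closure under erasing rules alone does not lead to a tractable weakest condition, unless P = NP.

**Proposition 6.2.** *It is coNP-hard to decide whether $S$ is exact for $P$, and also whether $S$ is exact for every subset of $P$. This holds even when $P$ is nondisjunctive and $|S|=1$.*

*Proof:* Given a 3-CNF formula with $m\ge1$ clauses, let $C_i$ be the set of literal occurrences in clause $i$. Put $C_0=C_{m+1}=\{v\}$ for a new node $v$. Form a digraph $D$ with all arcs from $C_i$ to $C_{i+1}$, for $0\le i\le m$. Add an arc from each occurrence to every complementary occurrence in an earlier clause.

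For each node $x$, the program has a *main rule* with head $x$, whose positive body consists of all in-neighbours of $x$. It also has the rules
$$x\leftarrow g_x,\qquad g_x\leftarrow\mathit{not}\ g'_x,\qquad g'_x\leftarrow\mathit{not}\ g_x.$$
Let $S=\{v\}$.

Suppose that the formula has a satisfying assignment. Let $U$ consist of $v$ and one true occurrence from each clause. Then $U$ induces a chordless cycle of $D$. Let $M$ contain all nodes, the atoms $g_x$ for $x\notin U$, and the atoms $g'_x$ for $x\in U$. This is a model. Its unsupported subsets are the sets $Z\subseteq U$ in which every node has an in-neighbour in $Z$, namely $\emptyset$ and $U$. So $M$ is spurious.

Conversely, suppose that some subset of $P$ has a spurious model, with a minimal nonempty unsupported set $U$. Then $v\in U$ and $|U|\ge2$. By Corollary 3.6, $U$ consists of nodes of $D$. Every nonempty proper subset of $U$ is supported by a rule whose positive body meets $U$, and this must be a main rule.

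Applied to singletons, this shows that every node of $U$ has an in-neighbour in $U$. So $U$ contains a cycle, and a shortest one is chordless. No main rule supports its set of nodes, so that set is $U$.

A cycle through $v$ meets every $C_i$. Being chordless, it meets each only once, since a node of $C_{i-1}$ has arcs to all of $C_i$. For the same reason it contains no complementary occurrences. Thus the formula is satisfiable. ∎

Finally, as a function of $c_K$, the bound on the number of merged rules is optimal up to a factor of two, for tops that must stay correct when rules over $T$ are added.

**Proposition 6.3.** *For every even $c\ge2$ there are $P$ and $S$, with a single cell that is tied and straddled by $c$ rules, for which the following holds. Suppose that $Q$ is a program over $T$ such that, for every program $E$ over $T$,*
$$T\text{ is a stable model of }Q\cup E\iff At\text{ is a stable model of }P\cup E.$$
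*Then $|Q|\ge\frac12\binom c{c/2}$. The program $\mathrm{top}(S,R_T)$ is such a $Q$.*

*Proof:* Write $c=2h$ and $k=2h-1$. Let $S=\{w,s_1,\dots,s_k\}$ and $T=\{z,t_1,\dots,t_k\}$. The program $P$ has the rules
$$t_i\leftarrow s_i,\qquad s_i\leftarrow w\quad(i\le k),\qquad w\leftarrow z,\qquad z\leftarrow t_1,\dots,t_k,$$
and a disjunctive fact for each set of $h$ atoms $s_i$. There is one cell, straddled by $k+1=c$ rules. The rules $w\leftarrow z$ and $t_1\leftarrow s_1$ give a tie with $U=M=At$.

The only crossing rule is $w\leftarrow z$. It is released by $T$, and $S$ is a stable model of $\mathrm{bot}(R_T)$. Adding $E$ to $P$ just adds $E$ to the top. So the last claim follows from Theorem 5.6.

For $V\subseteq T$, let $E_V$ contain the rule with head $Z$ and positive body $T-Z$, for each nonempty $Z\subseteq T$ other than $V$. That rule supports exactly the sets whose intersection with $T$ is $Z$. The set $At$ is stable for $P\cup E_\emptyset$, so $T$ is a model of $Q$. For $V\ne\emptyset$, using $E_V$ shows that $Q$ supports $V$ in $T$ if and only if $P$ supports $V\cup W$ in $At$ for all $W\subseteq S$.

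Consider $V_I=\{z\}\cup\{t_i:i\in I\}$ for nonempty $I\subseteq\{1,\dots,k\}$.

- If $|I|=h$, then $V_I\cup W$ is supported by $t_i\leftarrow s_i$ when some $i\in I$ has $s_i\notin W$, and by a fact otherwise. So $Q$ supports $V_I$.
- If $|I|<h$, then $V_I\cup\{w\}\cup\{s_i:i\in I\}$ is unsupported. So $Q$ does not support $V_I$.

A rule that supports two sets also supports their intersection. Two distinct sets $I,I'$ of size $h$ satisfy $1\le|I\cap I'|<h$, so no rule of $Q$ supports both $V_I$ and $V_{I'}$. Hence $|Q|\ge\binom{2h-1}{h}=\frac12\binom{2h}{h}$. ∎

## 7 Related Work

Our starting point is [3], whose study of g-splitting sets continues in [4]. The module theorem of Janhunen et al. [15] and symmetric splitting [10] already give an equivalence for disjunctive programs at unions of SCCs. So a converse of Theorem 2.4 at g-splitting sets alone would in essence be known. Fandinno and Lierler [8] refine the dependency graph by testing individual arcs for satisfiability in a context. These conditions do not permit the splits in Examples 2.3 and 5.2, where every rule body is satisfiable and a positive cycle is cut.

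Ji et al. [16] split at arbitrary sets using new atoms, exponentially many in the worst case. We use none, although we may need exponentially many rules. Eliminating atoms by combining rules is the idea behind partial evaluation [6] and forgetting [7], and our merged rules are of that kind. Theorem 5.6 confines the merging to the rules that straddle tied cells.

Gebser and Schaub [13] use graphs with nodes for rule bodies to study elementary loops. Gebser, Lee and Lierler [12] extend these loops to disjunctive programs and relate them to minimal unfounded sets. A tie applies their *outbound* condition to both halves of a set at once, and the exactness of free sets can also be derived from their theory together with Section 3. Our contribution here is a tractable condition on a whole cut, with a proof of its optimality. Ji, Wan and Xiao [17] give tractable approximations for recognizing individual elementary loops.

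For a given model, stability checks are decomposed by SCCs and propagation in [18] and by bounding loops in [12]. Neither SCCs nor unit propagation simplifies Example 4.4. The data structure of Proposition 4.3 is Allamigeon's [1]. Lemma 4.1 rests on the classical fact that directed cycles span the cycle space of a strongly connected graph [5]. Proposition 6.2 follows the standard reduction for paths with forbidden pairs [11], and a related hardness result for elementary sets appears in [9].

## 8 Conclusions

This paper makes two main contributions. First, every finite propositional disjunctive program can be split at every set of atoms, with all stable models recovered and no atom added. The number of extra rules is bounded in terms of the rules that straddle tied cells. Second, splitting without extra rules extends beyond unions of SCCs, to unions of cells and to free splitting sets. Both conditions can be tested efficiently, and each is the weakest one with its closure property. We have not measured how often they give finer splits on programs from applications.

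## References

[1] X. Allamigeon (2014): *On the complexity of strongly connected components in directed hypergraphs.* Algorithmica 69. arXiv:1112.1444.

[2] R. Ben-Eliyahu & R. Dechter (1994): *Propositional semantics for disjunctive logic programs.* Annals of Mathematics and Artificial Intelligence 12, pp. 53–87.

[3] R. Ben-Eliyahu-Zohary (2021): *How to split a logic program.* ICLP 2021. arXiv:2109.08284.

[4] R. Ben-Eliyahu-Zohary: *Splitting a disjunctive logic program.* Theory and Practice of Logic Programming.

[5] C. Berge (1973): *Graphs and Hypergraphs.* North-Holland.

[6] S. Brass & J. Dix (1997): *Characterizations of the disjunctive stable semantics by partial evaluation.* Journal of Logic Programming 32.

[7] T. Eiter & K. Wang (2008): *Semantic forgetting in answer set programming.* Artificial Intelligence 172.

[8] J. Fandinno & Y. Lierler (2023): *Splitting answer set programs with respect to intensionality statements.* AAAI 2023. Extended version: arXiv:2503.19762.

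[9] F. Fassetti & L. Palopoli (2010): *On the complexity of identifying head-elementary-set-free programs.* Theory and Practice of Logic Programming 10.

[10] P. Ferraris, J. Lee, V. Lifschitz & R. Palla (2009): *Symmetric splitting in the general theory of stable models.* IJCAI 2009, pp. 797–803.

[11] H. Gabow, S. Maheshwari & L. Osterweil (1976): *On two problems in the generation of program test paths.* IEEE Transactions on Software Engineering SE-2.

[12] M. Gebser, J. Lee & Y. Lierler (2011): *On elementary loops of logic programs.* Theory and Practice of Logic Programming 11. arXiv:1012.5847.

[13] M. Gebser & T. Schaub (2005): *Loops: relevant or redundant?* LPNMR 2005.

[14] M. Gelfond & V. Lifschitz (1991): *Classical negation in logic programs and disjunctive databases.* New Generation Computing 9, pp. 365–385.

[15] T. Janhunen, E. Oikarinen, H. Tompits & S. Woltran (2009): *Modularity aspects of disjunctive stable models.* Journal of Artificial Intelligence Research 35, pp. 813–857.

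[16] J. Ji, H. Wan, Z. Huo & Z. Yuan (2015): *Splitting a logic program revisited.* AAAI 2015, pp. 1511–1517.

[17] J. Ji, H. Wan & P. Xiao (2015): *On elementary loops and proper loops for disjunctive logic programs.* AAAI 2015.

[18] N. Leone, P. Rullo & F. Scarcello (1997): *Disjunctive stable models: unfounded sets, fixpoint semantics, and computation.* Information and Computation 135.

[19] V. Lifschitz & H. Turner (1994): *Splitting a logic program.* ICLP 1994, pp. 23–37.

[20] R. Tarjan (1972): *Depth-first search and linear graph algorithms.* SIAM Journal on Computing 1.
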